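# Alternating block coordinate descent with nonsmooth convex coupling terms: stable non-convergence, arbitrary limit sets and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the iterates of two-block descent methods when the term that couples the blocks is nonsmooth. With a smooth coupling, either strong convexity or semialgebraicity makes bounded iterates converge. We show that with a nonsmooth coupling even both together are insufficient. On strongly convex semialgebraic objectives, the iterates can follow the time averages of any smooth semialgebraic dynamical system. Convergence then fails on an open set of initial points, and small smooth changes of the regularizers do not restore it. Every finite-dimensional continuum occurs as a limit set, and convergence is undecidable. The results hold for exact alternating minimization, its proximal version, and the forward-backward scheme of Nikolova and Tan.

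## 1 Introduction

We consider the minimization of

$$J(x,y)=F(x)+G(y)+H(x,y), \tag{1}$$

where $F$ and $G$ have Lipschitz gradients and $H$ is continuous and biconvex. Nikolova and Tan [9] proposed the ABC-PFB algorithm, which alternates between the blocks, taking a gradient step on the regularizer and a proximal step on $H$. Their scheme is therefore well defined for nonsmooth $H$. For biconvex $J$ they proved that its limit points are *partial minimizers*: each block is optimal when the other is fixed. They noted that convergence of the iterates requires further hypotheses.

The usual hypothesis is the Kurdyka-Łojasiewicz property, which holds for semialgebraic functions. It yields convergence of bounded iterates in [1, 5, 16], in the sequel [10] to [9], and in the recent analysis [3]. All these results need additional regularity of the coupling, typically a locally Lipschitz gradient. The classical theory [14] also keeps the nonsmooth terms separable. Without separability, block methods can stop at a non-optimal partial minimizer [2]. This leaves the question of whether they converge at all.

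We prove that they need not, even when $J$ is jointly strongly convex and semialgebraic. Our main result, Theorem 1, makes the iterates follow the time averages of a prescribed dynamical system. It has three consequences.

(a) For one fixed $H$, the iterates accumulate on a closed curve. This happens on an open set of initial points, for *all* smooth $F$ and $G$ below a fixed size. Generic perturbation of the regularizers is thus no remedy.

(b) Up to homeomorphism, the possible limit sets are exactly the continua of finite-dimensional spaces.

(c) For one fixed $J$, no algorithm decides from a rational initial point whether the iterates converge.

We also locate the onset of the failure. For strongly convex $J$, convergence holds if one block is scalar, or if $J$ is a smooth strongly convex function plus a polyhedral one. It fails for the maximum of two quartic polynomials with two variables per block. Finally, it fails for the data term $\|xy-w\|_1$ with smooth convex regularizers, although all limit points are then global minimizers.

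Earlier counterexamples are of other kinds. Powell's [11] is nonconvex and has three blocks. The smooth convex example of Bolte and Pauwels [4] for alternating minimization interpolates infinitely many level sets and has a continuum of minimizers. The recent examples in [7, 13] concern methods driven by mini-batches or by a smoothing schedule. The closest mechanism is in Dinh, Kurdyka and Orro [6], who showed that sub-Riemannian gradient curves of a polynomial can accumulate on a closed curve. In sections 5 and 6, a kink of $H$ plays the role of their velocity constraint. We know of no earlier strongly convex semialgebraic counterexample for these methods.

**Outline of the paper** Section 2 contains preliminary facts, and section 3 the positive results. The main theorem and its consequences are in section 4. Sections 5 and 6 give the two low-dimensional examples.

**Notations** We write $z=(x,y)\in U\times V$, where $U$ and $V$ are Euclidean spaces. Norms without a subscript are Euclidean. The set of limit points of $\{z^k\}_k$ is $\mathcal L$. A *continuum* is a nonempty compact connected set. For $x,y\in\mathbb R^2$ we set $x^\perp=(-x_2,x_1)$ and $x\wedge y=\langle x^\perp,y\rangle$. A *cut-off* is a compactly supported $\mathcal C^2$ semialgebraic function with values in $[0,1]$. The constant $C$ may change from line to line, but never depends on $k$.

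## 2 Preliminaries

### 2.1 Alternating descent

**Algorithm 1** (ABC-PFB [9])**.** *Given $z^0$, $0<\tau_1<2/\mathrm L_{\nabla F}$ and $0<\tau_2<2/\mathrm L_{\nabla G}$, compute for $k\geqslant1$*

$$x^k=\operatorname{prox}_{\tau_1H(\cdot,y^{k-1})}\big(x^{k-1}-\tau_1\nabla F(x^{k-1})\big),\qquad y^k=\operatorname{prox}_{\tau_2H(x^k,\cdot)}\big(y^{k-1}-\tau_2\nabla G(y^{k-1})\big).$$

We use only the following two properties of the iterates.

**Definition 1.** *Let $J$ be biconvex and $\kappa,K>0$. We call $\{z^k\}_k$ a $(\kappa,K)$-sequence if, for all $k\geqslant1$,*

$$J(x^k,y^{k-1})+\kappa\|x^k-x^{k-1}\|^2\leqslant J(z^{k-1}),\qquad J(z^k)+\kappa\|y^k-y^{k-1}\|^2\leqslant J(x^k,y^{k-1}), \tag{2}$$

$$\operatorname{dist}\big(0,\partial_xJ(x^k,y^{k-1})\big)\leqslant K\|x^k-x^{k-1}\|,\qquad \operatorname{dist}\big(0,\partial_yJ(z^k)\big)\leqslant K\|y^k-y^{k-1}\|. \tag{3}$$

Algorithm 1 generates such sequences, with constants that depend only on the step-sizes and on $\mathrm L_{\nabla F},\mathrm L_{\nabla G}$ [9, Propositions 2 and 3]. So does proximal alternating minimization [1] with step-sizes in $[\tau_-,\tau_+]$, where $\kappa=1/(2\tau_+)$ and $K=1/\tau_-$. So does exact alternating minimization of a $\mu$-strongly convex $J$, where $\kappa=\mu/2$.

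**Lemma 1.** *Let $J$ be continuous, coercive and biconvex. Every $(\kappa,K)$-sequence is bounded and satisfies $\sum_k\|z^k-z^{k-1}\|^2<\infty$. Its limit set is a continuum of partial minimizers, on which $J$ equals $J^*:=\lim_k J(z^k)$.*

*Proof.* Boundedness, summability and the statement on $J^*$ follow from (2). A bounded sequence whose steps tend to zero has a connected limit set. Partial minimality follows by taking limits in the subgradient inequalities given by (3), as in [9, Proposition 4]. □

**Lemma 2.** *Let $J$ be $\mu$-strongly convex, let $\bar z$ be a partial minimizer, and let (2) hold. If $\|z^{k-1}-\bar z\|\leqslant\nu\leqslant1$, then $\|z^k-\bar z\|\leqslant C\nu^{1/4}$. Here $C$ depends only on $\mu$ and on a Lipschitz constant $L$ of $J$ on a product of balls containing $\bar z$ and $\{J\leqslant J(z^{k-1})\}$.*

*Proof.* Both $J(x^k,y^{k-1})$ and $J(z^k)$ are at most $J(\bar z)+L\nu$. Hence

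$$\tfrac\mu2\|x^k-\bar x\|^2\leqslant J(x^k,\bar y)-J(\bar z)\leqslant2L\nu,$$

$$\tfrac\mu2\|y^k-\bar y\|^2\leqslant J(\bar x,y^k)-J(\bar z)\leqslant L\nu+L\|x^k-\bar x\|. \qquad\square$$

### 2.2 Controlled maps

The next notion is a semialgebraic version of the delta-convex maps of Veselý and Zajíček [15], from whom we take the composition argument.

**Definition 2.** *A Lipschitz semialgebraic map $T$ between Euclidean spaces is controlled if there is a Lipschitz semialgebraic function $N$, with $N(0)=0$, such that $\langle p,T\rangle+N$ is convex whenever $\|p\|\leqslant1$.*

**Lemma 3.** *The following semialgebraic maps are controlled:*

(a) *linear maps, and $\mathcal C^2$ maps with compact support;*

(b) *positively 1-homogeneous maps on $\mathbb R^j$, $j\geqslant2$, that are $\mathcal C^2$ away from $0$;*

(c) *pairs $(T_1,T_2)$ and compositions $T_2\circ T_1$ of controlled maps.*

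*Proof.* For (a), take $N=C(\sqrt{1+\|\cdot\|^2}-1)$ with $C$ large.

In (b), the Hessian of $\langle p,T\rangle$ at $h\neq0$ annihilates $h$ and has norm at most $C/\|h\|$. So $\langle p,T\rangle+C\|\cdot\|$ is convex on lines that miss $0$, and by continuity on all lines.

For pairs, take $N_1+N_2$. For compositions, let $g$ be convex and $c$-Lipschitz. Then $g\circ T_1+cN_1$ is convex, because $g$ is a supremum of affine functions with slopes of norm at most $c$. Apply this to $g=\langle p,T_2\rangle+N_2$ with $c=\operatorname{Lip}T_2+\operatorname{Lip}N_2$. It shows that $N=N_2\circ T_1+cN_1$ works, after subtracting its value at $0$. □

## 3 General convergence facts

**Proposition 1.** *Let $J:U\times V\to\mathbb R$ be strongly convex. Every $(\kappa,K)$-sequence converges in each of the following cases:*

(a) *$\dim U=1$ or $\dim V=1$;*

(b) *$J=S+P$, where $S$ is $\mathcal C^1$ and strongly convex, and $P$ is a maximum of finitely many affine functions.*

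*Proof.* (a) Say $\dim U=1$. For $(x,y)\in\mathcal L$, the point $y$ is the unique minimizer of $J(x,\cdot)$, and $\min J(x,\cdot)=J^*$. The function $x\mapsto\min J(x,\cdot)$ is strongly convex on a line, so $\mathcal L$ has at most two points. Since $\mathcal L$ is connected, it is a singleton.

(b) Fix $\bar z\in\mathcal L$ and set $D(z)=S(z)-S(\bar z)-\langle\nabla S(\bar z),z-\bar z\rangle$. The partial subdifferentials of the polyhedral function $J-D$ range over finitely many polytopes $Q$. Each either misses $0$ or coincides with a cone near $0$. Hence there is $\nu>0$ such that $q\in Q$ and $\|q\|\leqslant\nu$ imply $2q\in Q$.

Let $k$ be large and $z^{k-1}$ close to $\bar z$. The subgradient given by (3) is $p=\nabla_xD+q$, where $q\in\partial_x(J-D)$ and $\|q\|\leqslant\nu$. Therefore $2p\in\partial_x(J+D)(x^k,y^{k-1})$. The same argument applies to the $y$-step. Convexity gives

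$$(J+D)(z^k)\leqslant(J+D)(z^{k-1})+2K\|z^k-z^{k-1}\|^2 .$$

By (2), the quantity $E_k=D(z^k)+(1+2K/\kappa)(J(z^k)-J^*)$ then satisfies $E_k\leqslant E_{k-1}$. It dominates a positive multiple of $\|z^k-\bar z\|^2$ and tends to zero along a subsequence. By induction it is eventually nonincreasing, so $z^k\to\bar z$. □

## 4 A family of strongly convex objectives with arbitrary dynamics

Let $\Phi:\mathbb R^m\to\mathbb R^m$ and $\varphi:\mathbb R^m\to\mathbb R^d$ be $\mathcal C^2$, semialgebraic and compactly supported. The time averages of $\varphi$ are

$$A_k(\zeta)=\frac1k\sum_{j=0}^{k-1}\varphi\big(\Phi^j(\zeta)\big).$$

**Assumption (R)** The four numbers $\mathrm L_{\nabla F}$, $\mathrm L_{\nabla G}$, $\|\nabla F(0)\|$ and $\|\nabla G(0)\|$ are at most $1$.

The regularizers need not be convex or semialgebraic, and $F=G=0$ is allowed. Any pair with Lipschitz gradients satisfies (R) after division by a constant, which amounts to giving $H$ a larger weight.

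The idea of the construction is as follows. Some coordinates tend to zero with finite length, while their ratios run $\Phi$ exactly and store the averages. These ratios define a hyperplane, along which other coordinates make short gradient steps. The hyperplane turns by $O(1/k)$ per iteration. This drags the second group of coordinates along a level surface, at a summable cost in $J$.

### 4.1 The coupling term

Set $\Psi(\rho,v)=\rho\,(\varphi,\Phi)(v/\rho)$ for $\rho>0$, and $\Psi(\rho,v)=0$ otherwise. This map satisfies Lemma 3(b). For $h=(r,u',v)\in\mathbb R\times\mathbb R^d\times\mathbb R^m$ near $0$, let

$$T(h)=\Big((1+r^3)^{-1/3}r,\ \ (1+r^3)^{-4/3}\big[(u',0)+\Psi(r^4,v)\big]\Big).$$

Multiply the smooth maps in this composition by cut-offs equal to $1$ near $0$. By Lemma 3, $T$ becomes a globally defined controlled map with $T(0)=0$. Let $N$ be as in Definition 2.

Take $h^0=(r_0,r_0B_0,r_0^4\zeta)$, with $B_0$ and $\zeta$ in given bounded sets and $r_0>0$ small. Substitution shows that

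$$T^k(h^0)=\big(r_k,\ r_kB_k,\ r_k^4\Phi^k(\zeta)\big),\qquad r_k=(r_0^{-3}+k)^{-1/3},\qquad B_k=\frac{r_0^{-3}B_0+kA_k(\zeta)}{r_0^{-3}+k}. \tag{4}$$

In particular, $B_k$ is bounded and

$$\|B_{k+1}-B_k\|\leqslant Cr_k^3,\qquad\|T^{k+1}(h^0)-T^k(h^0)\|\leqslant Cr_k^4,\qquad\sum_{j\geqslant k}r_j^4\leqslant Cr_k,\qquad\sum_kr_k^2=\infty. \tag{5}$$

For $s,u\in\mathbb R^{d+1}$ define $P(u)=\|u\|^2I-uu^{\mathrm T}$ and

$$\psi(s,u)=\max_{\|\lambda\|\leqslant1}\Big\{\langle\lambda,s\rangle+\tfrac12\|u\|^2-\tfrac12\langle\lambda,P(u)\lambda\rangle\Big\}.$$

The expression in braces is concave in $\lambda$. It equals $\langle\lambda,s\rangle+\frac12(1-\|\lambda\|^2)\|u\|^2+\frac12\langle\lambda,u\rangle^2$, so it is convex in $(s,u)$. Thus $\psi$ is convex. By the subdifferential rule for a maximum, each subgradient of $\psi$ has the form $(\lambda,g)$, where $\lambda$ is a maximizer and $\|g\|\leqslant\|u\|$. If $\|\lambda\|<1$, then $s=P(u)\lambda$.

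Let $U=V=\mathbb R^{d+1}\times\mathbb R^{1+d+m}\times\mathbb R$, and write $x=(\xi,h,a)$ and $y=(\eta,\ell,b)$. Let $u=(r,u')$ denote the first $d+1$ coordinates of $h$. Choose a common Lipschitz constant $\Lambda\geqslant1$ of $T$ and $N$, and set

$$\alpha=\frac1{4\Lambda},\qquad\delta=\frac\alpha{16},\qquad M=\frac4\delta .$$

Define

$$H_0(x,y)=\psi(\xi-\eta,u)+\max\Big\{\alpha\big(\|h-T(\ell)\|+N(\ell)\big)+a-b,\ \ \|h-\ell\|\Big\}-\Big(1-\frac\alpha2\Big)a+\frac b2,$$

$$H(x,y)=50\big(\|x\|^2+\|y\|^2\big)+200\,M\,H_0(x,y). \tag{6}$$

The function $\|h-T(\ell)\|+N(\ell)$ is the maximum over $\|p\|\leqslant1$ of the convex functions $\langle p,h-T(\ell)\rangle+N(\ell)$. Hence $H_0$ is convex, and $H$ is finite, semialgebraic and strongly convex. Under (R), $J$ is strongly convex too.

In the proofs we divide $J$, $\kappa$ and $K$ by $200$, so that

$$J=F_1+G_1+MH_0,\qquad F_1=\tfrac14\|\cdot\|^2+\tfrac1{200}F,\qquad G_1=\tfrac14\|\cdot\|^2+\tfrac1{200}G.$$

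### 4.2 Facts on one iteration

Let $\mathcal R$ be the set of points $(\bar x,\bar x)$ with $\bar x=(\eta,0,a)$, $\|\eta\|\leqslant2$ and $|a|\leqslant1$.

**Lemma 4.** *For all $\kappa,K$ there is $\nu\in(0,\frac12)$ with the following property. Let (R) hold, and let a $(\kappa,K)$-sequence satisfy $\operatorname{dist}(z^{k-1},\mathcal R)\leqslant\nu$. Then*

$$h^k=\ell^k=T(\ell^{k-1}), \tag{7}$$

$$a^k=b^{k-1}+\|\ell^k-\ell^{k-1}\|-\alpha N(\ell^{k-1}),\qquad b^k=a^k+\alpha\|T(\ell^k)-\ell^k\|+\alpha N(\ell^k), \tag{8}$$

$$\eta^k=\eta^{k-1}-\tfrac1MP(u^k)\big(\nabla_\xi F_1(x^k)+\nabla_\eta G_1(y^k)+e^k\big),\qquad\|e^k\|\leqslant2K\|z^k-z^{k-1}\|. \tag{9}$$

*Moreover, $\|\xi^k-\eta^{k-1}\|$ and $\|\xi^k-\eta^k\|$ are at most $\|u^k\|^2$.*

*Proof.* The elements of $\partial_xH_0$ and $\partial_yH_0$ have the respective forms

$$\big(\lambda,\ \ \omega\alpha p_1+(1-\omega)p_2+g,\ \ \omega-1+\tfrac\alpha2\big),\qquad\big(-\lambda',\ \ \omega'q+(1-\omega')p_3,\ \ \tfrac12-\omega'\big). \tag{10}$$

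Here $\lambda,\lambda'$ are maximizers in $\psi$, $\|g\|\leqslant\|u\|$, and $\|q\|\leqslant2\alpha\Lambda=\frac12$. The vectors $p_1,p_2,p_3$ are subgradients of the norm at $h-T(\ell)$, $h-\ell$ and $\ell-h$. The weights $\omega,\omega'$ lie in $[0,1]$. A weight lies in $(0,1)$ only if the two terms of the maximum in $H_0$ are equal.

At a point of $\mathcal R$ we have $g=0$, all weights are allowed, and $\lambda,\lambda',p_1,p_2,p_3$ range over unit balls. Taking $\omega\in[1-\alpha,1]$ and $\omega'\in[\frac38,\frac58]$ shows that both partial subdifferentials contain the ball of radius $\delta$ about $0$. On the ball of radius $4$ we have $\|\nabla F_1\|,\|\nabla G_1\|\leqslant3<M\delta$. So the points of $\mathcal R$ are partial minimizers of $J$.

Lemma 2 applies with a constant that is uniform under (R). For small $\nu$ we therefore have

$$\|x^k\|,\|y^k\|\leqslant4,\qquad\|u^k\|\leqslant\delta,\qquad K\|z^k-z^{k-1}\|\leqslant1.$$

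Let $p_x,p_y$ be the subgradients of $J$ given by (3). Then $(p_x-\nabla F_1(x^k))/M$ and $(p_y-\nabla G_1(y^k))/M$ have norm at most $\delta$. They have the forms (10), at $(x^k,y^{k-1})$ and at $z^k$ respectively.

*The $x$-step.* The last component gives $|\omega-1+\frac\alpha2|\leqslant\delta$. Hence $\frac34<\omega<1$ and $1-\omega\leqslant\frac9{16}\alpha$. The middle component gives

$$\omega\alpha\|p_1\|\leqslant(1-\omega)+2\delta\leqslant\tfrac{11}{16}\alpha.$$

Thus $\|p_1\|<1$, which forces $h^k=T(\ell^{k-1})$. Equality of the two terms of the maximum gives the formula for $a^k$.

*The $y$-step.* Here $|\omega'-\frac12|\leqslant\delta$ and $(1-\omega')\|p_3\|\leqslant\frac12\omega'+\delta$. Thus $\|p_3\|<1$, which forces $\ell^k=h^k$. Equality of the two terms gives the formula for $b^k$.

Finally, $\|\lambda\|,\|\lambda'\|\leqslant\delta<1$. So $\xi^k-\eta^{k-1}=P(u^k)\lambda$ and $\xi^k-\eta^k=P(u^k)\lambda'$. This proves the last assertion, and subtraction gives (9). □

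### 4.3 Behaviour of the iterates

For $R,\varepsilon>0$, let $\Omega$ be the open set of initial points such that $\ell^0=(r_0,r_0B_0,r_0^4\zeta)$ with

$$r_0>0,\qquad\|\zeta\|<R,\qquad\|x^0-y^0\|<r_0,\qquad r_0+\|B_0\|+|b^0|+\|\eta^0-(1,0,\ldots,0)\|<\varepsilon.$$

The map $z^0\mapsto\zeta$ is continuous from $\Omega$ onto the open ball of radius $R$.

**Theorem 1.** *Let $H$ be given by (6). For all $\kappa,K,R>0$ there is $\varepsilon>0$ with the following property. Let $F,G$ satisfy (R), and let $\{z^k\}_k$ be any $(\kappa,K)$-sequence for $J=F+G+H$ with $z^0\in\Omega$. Then there is a continuous injective map $Z:\mathbb R^d\to U\times V$ such that*

$$\lim_{k\to\infty}\big\|z^k-Z\big(A_k(\zeta)\big)\big\|=0 .$$

*In particular, $\mathcal L$ is homeomorphic to the set of limit points of $\{A_k(\zeta)\}_k$. The iterates converge if and only if these averages converge.*

*Proof.* Constants may depend on $H,\kappa,K,R$, but not on $F$, $G$ or $\varepsilon$. We take $\varepsilon$ small in terms of them.

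*Step 1: the reduced function.* Formulas (7) and (8) define sequences from $y^0$ alone, which we consider first. By (5) and the Lipschitz continuity of $N$, they satisfy $|b^k-b^{k-1}|\leqslant Cr_k^4$ and $|a^k-b^k|\leqslant Cr_k$. So there is $a^*$, with $|a^*|\leqslant C\varepsilon\leqslant1$, such that

$$\|h^k\|+\|\ell^k\|+|a^k-a^*|+|b^k-a^*|\leqslant Cr_k. \tag{11}$$

By the definition of $\Omega$, this also holds for $k=0$.

Set $f(\eta)=F_1(\eta,0,a^*)+G_1(\eta,0,a^*)$. By (R), the map $\eta\mapsto\nabla f(\eta)-\eta$ is $\frac1{100}$-Lipschitz, and

$$\|\nabla f(\eta)-\eta\|\leqslant\tfrac1{100}\big(1+|a^*|+\|\eta\|\big). \tag{12}$$

Define

$$n_k=\frac{(1,B_k)}{\|(1,B_k)\|},\qquad\Pi_k=I-n_kn_k^{\mathrm T},\qquad t_k=\frac{r_k^2(1+\|B_k\|^2)}M,\qquad g_k=\Pi_k\nabla f(\eta^{k-1}).$$

*Step 2: the iterates stay near $\mathcal R$.* Suppose that $z^0,\ldots,z^{k-1}$ lie within $\nu$ of $\mathcal R$, as $z^0$ does. Then Lemma 4 applies to every iteration $j\leqslant k$, and $\|\eta^j\|\leqslant3$. By that lemma and (11), the points $x^j,y^j,x^{j-1},y^{j-1}$ lie within $Cr_j$ of $(\eta^{j-1},0,a^*)$. So (9) becomes

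$$\eta^j-\eta^{j-1}=-t_jg_j+O(r_j^3),\qquad\langle\eta^j-\eta^{j-1},n_j\rangle=0. \tag{13}$$

Since $\|\Pi_{j+1}-\Pi_j\|\leqslant Cr_j^3$, the Lipschitz bound of Step 1 gives

$$\|g_{j+1}\|\leqslant(1-\tfrac12t_j)\|g_j\|+Cr_j^3 .$$

By convexity of the square and $t_j\geqslant r_j^2/M$,

$$\|g_{j+1}\|^2\leqslant(1-\tfrac12t_j)\|g_j\|^2+Cr_j^4. \tag{14}$$

By (12), $\|g_1\|\leqslant0.02+C\varepsilon$. Summing (14) and using (5), we obtain

$$\|g_{k+1}\|^2+\tfrac12\sum_{j\leqslant k}t_j\|g_j\|^2\leqslant\|g_1\|^2+Cr_0\leqslant10^{-3}. \tag{15}$$

Next, (13) and Young's inequality give

$$|f(\eta^j)-f(\eta^{j-1})|\leqslant\|g_j\|\,\|\eta^j-\eta^{j-1}\|+\|\eta^j-\eta^{j-1}\|^2\leqslant2t_j\|g_j\|^2+Cr_j^4 .$$

Hence

$$\sum_{j\leqslant k}|f(\eta^j)-f(\eta^{j-1})|\leqslant0.01. \tag{16}$$

Integrating (12) gives $|f(\eta)-f(0)-\frac12\|\eta\|^2|\leqslant0.105$ for $\|\eta\|\leqslant3$. Therefore $\big|\|\eta^k\|^2-\|\eta^0\|^2\big|\leqslant0.44$, and $0.7<\|\eta^k\|<1.3$. With (11) and Lemma 4, this shows that $\operatorname{dist}(z^k,\mathcal R)\leqslant C\varepsilon<\nu$. By induction, all these estimates hold for every $k$.

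*Step 3: the limit.* By (16), $f(\eta^k)$ converges to some $f^*$. By (14), $\|g_k\|$ converges. Its limit is $0$, by (15) and $\sum t_k=\infty$. By (12), $\|\nabla f(\eta^k)\|>0.6$ for all $k$, so $f^*>\min f$.

The numbers $\langle\nabla f(\eta^{k-1}),n_k\rangle$ have modulus at least $\frac12$, by (15). The first is positive and their increments are $O(\varepsilon)$, so all are positive. It follows that

$$\frac{\nabla f(\eta^k)}{\|\nabla f(\eta^k)\|}-n_k\longrightarrow0.$$

Since $f$ is $\mathcal C^1$ and strongly convex, the map $\nabla f/\|\nabla f\|$ is a homeomorphism from $\{f=f^*\}$ onto the unit sphere. Let $\eta(B)$ be the point of $\{f=f^*\}$ with outer normal $(1,B)$. The map $B\mapsto\eta(B)$ is continuous and injective. Passing to convergent subsequences shows that $\eta^k-\eta(B_k)\to0$.

Let both blocks of $Z(B)$ equal $(\eta(B),0,a^*)$. By (11) and Lemma 4, $z^k-Z(B_k)\to0$. By (4), $B_k-A_k(\zeta)\to0$, which completes the proof. □

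### 4.4 Non-convergence, limit sets and undecidability

Below we specify $\Phi$ and $\varphi$ near a compact set that contains the orbits used. They are extended to $\mathbb R^m$ by cut-offs, and $R$ is taken large enough.

**Corollary 1** (Stable non-convergence)**.** *There is a strongly convex semialgebraic $H:\mathbb R^{10}\times\mathbb R^{10}\to\mathbb R$ with the following property. For all $\kappa,K$ there is a nonempty open set of initial points from which, for all $F,G$ satisfying (R), every $(\kappa,K)$-sequence has a simple closed curve as its limit set.*

*Proof.* Take $m=3$ and $d=2$. For $\zeta=(\gamma,s)\in[0,1]\times\mathbb C$ with $|s|\leqslant1$, set

$$\Phi(\gamma,s)=\Big(\frac\gamma{1+\gamma},\ \frac{1+i\gamma}{\sqrt{1+\gamma^2}}\,s\Big),\qquad\varphi(\gamma,s)=s.$$

Let $0<\gamma_0<1$ and $0<|s_0|<1$. Then $\gamma_j=1/(j+\gamma_0^{-1})$, and $s_j$ turns by $\arctan\gamma_j$ at each step. So $s_j=c\,e^{i\log j}+o(1)$ for some $c\neq0$, and

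$$A_k(\zeta)=\frac c{1+i}\,e^{i\log k}+o(1).$$

These averages accumulate on a circle. The conditions on $\zeta$ are open, so Theorem 1 gives the claim. □

By Lemma 1, every limit set is a continuum. The converse rests on a property of shifts that is familiar in ergodic theory, see [12]. We prove the version we need.

**Corollary 2** (Limit sets)**.** *For each $d$ there is a strongly convex semialgebraic $H$ with the following property. For all $\kappa,K$ and every continuum $\Gamma\subset\mathbb R^d$, there is an initial point from which, under (R), every $(\kappa,K)$-sequence has a limit set homeomorphic to $\Gamma$.*

*Proof.* Choose disjoint closed intervals $I_\sigma\subset[0,1]$, indexed by $\sigma\in\{-1,1\}^d$. Let $\Phi$ map each $I_\sigma$ affinely onto $[0,1]$, and let $\varphi=\sigma$ on $I_\sigma$. By nested intervals, every sequence of sign vectors is the output of some orbit.

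After scaling, $\Gamma\subset[-\frac12,\frac12]^d$. Since $\Gamma$ is compact and connected, it contains for each $j$ a finite $1/j$-dense chain with steps at most $1/j$. We can start each chain where the previous one ends. Joining the points gives a polygonal path $c:[0,\infty)\to[-\frac12,\frac12]^d$, of speed at most $\frac14$, whose limit set is $\Gamma$.

Put $c_k=c(\log k)$ for $k\geqslant1$, and $c_0=0$. The vectors $\beta_k=kc_k-(k-1)c_{k-1}$ lie in $[-1,1]^d$. Choose $\sigma_k\in\{-1,1\}^d$ inductively so that $\sum_{j\leqslant k}(\sigma_j-\beta_j)$ stays in $[-1,1]^d$. The orbit with these outputs has $A_k=c_k+O(1/k)$, so its averages accumulate exactly on $\Gamma$. □

**Corollary 3** (Undecidability)**.** *There is a strongly convex semialgebraic $H$ with the following property. Fix $F,G$ satisfying (R). Fix also a method that generates $(\kappa,K)$-sequences, such as Algorithm 1 or exact alternating minimization. Then no algorithm decides, given a rational initial point, whether the iterates converge.*

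*Proof.* We use Moore's encoding of Turing machines [8]. Take a machine with alphabet $\{0,1\}$, blank $0$, and an undecidable halting problem. Let it remain unchanged once it has halted. Encode state $j\in\mathbb N$, left tape $(l_i)_{i\geqslant1}$ and right tape $(l'_i)_{i\geqslant1}$, with the head on $l'_1$, by

$$\sigma=\Big(2j+2\sum_il_i3^{-i},\ \ 2\sum_il'_i3^{-i}\Big)\in\mathbb R^2 .$$

The triples $(j,l_1,l'_1)$ determine finitely many disjoint closed squares. One step of the machine is affine on each square.

Let $\Phi$ act in this way on $\sigma$, and as in Corollary 1 on $(\gamma,s)$. Let $\varphi=s$ when $\sigma$ is in a halting square, and $\varphi=0$ on the other squares. Start from $\gamma_0=s_0=\frac12$. If the machine never halts, then $A_k=0$ for all $k$. If it halts, the averages accumulate on a circle.

A finite input gives a rational $\zeta$. Fix a rational $r_0\in(0,\varepsilon)$ and take

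$$x^0=y^0=\big((1,0,\ldots,0),\ (r_0,0,r_0^4\zeta),\ 0\big).$$

This is a rational point of $\Omega$, computable from the input. By Theorem 1, the iterates converge if and only if the machine does not halt. □

*Remark 1.* The stability in Corollary 1 concerns $F$, $G$, the method and the initial point. We do not claim stability under arbitrary changes of $H$. Also, a non-convergent descent sequence for a strongly convex $J$ necessarily has $J^*>\min J$. Section 6 gives a biconvex example with $J^*=\min J$.

## 5 An objective with two variables per block

The next result shows that the dimension in Proposition 1(a) is optimal, and that two curved pieces already defeat Proposition 1(b). For $x,y\in\mathbb R^2$, write $S=\|x\|^2+\|y\|^2$ and $D=x\wedge y$, and set

$$J(x,y)=S+\varepsilon S^2+4\|x-y\|^2+2|c|,\qquad c=\|x\|^2-\|y\|^2+\varepsilon^2(S-2)D. \tag{17}$$

Let $\Gamma=\{(x,x):\|x\|=1\}$.

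**Theorem 2.** *For small $\varepsilon>0$, the function (17) is the maximum of two strongly convex quartic polynomials. For all $\kappa,K$, every $(\kappa,K)$-sequence that starts close enough to $\Gamma$ with $\|y^0\|>1$ has $\mathcal L=\Gamma$.*

*Proof.* The two polynomials are

$$\big[S+4\|x-y\|^2\pm2(\|x\|^2-\|y\|^2)\mp4\varepsilon^2D\big]+\varepsilon\big[S^2\pm2\varepsilon SD\big].$$

For small $\varepsilon$ the first bracket is a positive definite quadratic form. The second is convex, since $\nabla^2(S^2)\succeq4SI$ and $\nabla^2(SD)=O(S)$. Fix such an $\varepsilon<\frac18$.

The partial subgradients of $J$ are

$$\begin{aligned}p_x&=2\big(1+2\varepsilon S+2\sigma(1+\varepsilon^2D)\big)x+8(x-y)-2\sigma\varepsilon^2(S-2)y^\perp,\\ p_y&=2\big(1+2\varepsilon S-2\sigma'(1-\varepsilon^2D)\big)y-8(x-y)+2\sigma'\varepsilon^2(S-2)x^\perp,\end{aligned}$$

where $\sigma,\sigma'\in\partial|\cdot|(c)$. On $\Gamma$ they vanish for $\sigma'=-\sigma=\frac12+2\varepsilon$, so $\Gamma$ consists of partial minimizers. If $z^{k-1}$ is close to $\Gamma$, Lemma 2 and (3) force $\sigma\in(-1,-\frac14)$ in the $x$-step and $\sigma'\in(\frac14,1)$ in the $y$-step. Hence $c=0$ after each half-step.

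Put $t=\|x\|^2-1$ and $s=\|y\|^2-1$. The equation $c=0$ reads

$$s=t\,\frac{1+\varepsilon^2D}{1-\varepsilon^2D}. \tag{18}$$

So $s_{k-1}>0$ implies $t_k>0$ and $s_k>0$. In that case

$$t_k+s_k+4\|x^k-y^k\|^2\leqslant J(z^k)-J|_\Gamma\leqslant J(z^0)-J|_\Gamma .$$

By induction, the sequence stays close to $\Gamma$ and $t_k,s_k>0$ for all $k\geqslant1$.

Let $\Delta_k=\|z^k-z^{k-1}\|$. Take the inner products of $p_x$ with $x^\perp$ and of $p_y$ with $y^\perp$. By (3), at $z^k$ we have

$$-8D-2\sigma\varepsilon^2(S-2)\langle x,y\rangle=O(\Delta_k),\qquad8D+2\sigma'\varepsilon^2(S-2)\langle x,y\rangle=O(\Delta_k).$$

Since $\sigma'-\sigma>\frac12$, adding these gives $t_k+s_k=O(\Delta_k)$. It follows that $x^k\wedge y^k$ and $x^k\wedge y^{k-1}$ are $O(\Delta_k)$ as well. In particular, $\operatorname{dist}(z^k,\Gamma)\to0$.

Let $\vartheta_k$ be the polar angle of $y^k$, continued along the sequence. Applying (18) at $(x^k,y^{k-1})$ and at $z^k$ gives

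$$\log s_k-\log s_{k-1}=2\varepsilon^2\,x^k\wedge(y^k-y^{k-1})+O(\Delta_k^2)=2\varepsilon^2(\vartheta_k-\vartheta_{k-1})+O(\Delta_k^2).$$

By Lemma 1, $\log s_k-2\varepsilon^2\vartheta_k$ converges. Since $s_k\to0$, we get $\vartheta_k\to-\infty$. The increments of $\vartheta_k$ tend to zero, so $\mathcal L=\Gamma$. □

## 6 An $\ell_1$ based biconvex term

We now take the matrix model of [9, section 5], with the squared norm replaced by the $\ell_1$ norm:

$$J(x,y)=F(x)+G(y)+\|xy-w\|_1,\qquad x\in\mathbb R^{1\times3},\quad y\in\mathbb R^{3\times2},\quad w=(0,1). \tag{19}$$

**Theorem 3.** *There are convex, coercive, semialgebraic $F$ and $G$ with Lipschitz gradients for which the global minimizers of (19) form a circle $\Gamma$, and the following holds. For all $\kappa,K$ there is a nonempty open set of initial points from which every $(\kappa,K)$-sequence has $\mathcal L=\Gamma$.*

*Proof.* Write $x=(x',t)\in\mathbb R^2\times\mathbb R$, and let $y_{(1)},y_{(2)}$ be the columns of $y$. Set

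$$f(x)=\big(\|x'\|^2-\tfrac14\big)^2+t^2,\qquad W(x)=\big(t(x'^\perp-x'),\ \|x'\|^2\big),\qquad g=\sqrt{1+\|\cdot\|^2}-1 .$$

The vector $W(x)$ is orthogonal to $x$ and to $(-x'^\perp,t)$. With a cut-off $\chi$ equal to $1$ on the ball of radius $2$, define

$$F(x)=\tfrac12\|x\|^2+\varepsilon(\chi f)(x),\qquad G(y)=\tfrac12\|y_{(2)}\|^2+\varepsilon g\big(y_{(1)}-(\chi W)(y_{(2)})\big).$$

Fix $\varepsilon>0$ so small that both Hessians are positive definite everywhere. This is possible because $\|\nabla g\|\leqslant1$ and $\nabla^2g\succ0$. Both Hessians are bounded.

If $\|x\|\geqslant2$ or $\|y_{(2)}\|\geqslant2$, then $J\geqslant2$. Otherwise,

$$J-1\geqslant\varepsilon f(x)+\tfrac12\|x-y_{(2)}\|^2+\varepsilon g\big(y_{(1)}-W(y_{(2)})\big)+|\langle x,y_{(1)}\rangle|, \tag{20}$$

with equality when $\langle x,y_{(2)}\rangle\leqslant1$. So $\Gamma=\{(x,Y(x)):f(x)=0\}$, where $Y(x)=(W(x),x)$. For $x$ near $\{f=0\}$, the point $Y(x)$ minimizes $J(x,\cdot)$, with value $1+\varepsilon f(x)$.

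Put $E_k=J(z^k)-1$. Consider the nonempty open set of initial points with $t_0>0$ small and $E_0<\frac32\varepsilon t_0^2$. By (2), all half-steps are short and stay near $\Gamma$. On $\Gamma$ the smooth terms of (20) have zero gradient, whereas $x\neq0$ and $y_{(1)}\neq0$. Hence (3) forces $\langle x,y_{(1)}\rangle=0$ after each half-step.

For $k\geqslant1$, let $\sigma_k=\|z^k-z^{k-1}\|+\|z^{k+1}-z^k\|$, so that $\sigma_k^2\leqslant C(E_{k-1}-E_{k+1})$. By (3) and the local strong convexity of $J(x^k,\cdot)$,

$$\|y^k-Y(x^k)\|\leqslant C\sigma_k,\qquad E_k\leqslant\varepsilon f(x^k)+C\sigma_k^2 .$$

The next $x$-step then gives $\varepsilon\nabla f(x^k)+\lambda_kW(x^k)=O(\sigma_k)$ with $|\lambda_k|\leqslant1$. Taking inner products with $(-x'^\perp,t)$ and with $x$, we find that $t^2$ and $\|x'\|^2-\frac14$ are $O(\sigma_k)$ at $x^k$. Thus $t_k\to0$, $E_k\to0$, and $E_{k+1}\leqslant\varepsilon t_k^2+C(E_{k-1}-E_{k+1})$. So, for some $\beta\in(0,1)$ independent of $t_0$,

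$$E_{k+1}\leqslant\beta\varepsilon t_k^2+(1-\beta)E_{k-1}. \tag{21}$$

Let $\vartheta$ be the polar angle of $x'$, continued along the sequence, and let $Q=te^\vartheta/\|x'\|$. Then $\nabla Q=e^\vartheta W/\|x'\|^3$. Since $\langle y^k_{(1)},x^{k+1}-x^k\rangle=0$, we have $\langle W(x^k),x^{k+1}-x^k\rangle=O(\sigma_k^2)$. Taylor's formula gives, whenever $t_k>0$,

$$|Q_{k+1}/Q_k-1|\leqslant C\sigma_k^2/t_k. \tag{22}$$

This also holds for $k=0$ with $\sigma_0=\sqrt{E_0}$. Indeed, (20) and (2) give $|\langle x^0,y^0_{(1)}\rangle|\leqslant E_0$ and $\|y^0-Y(x^0)\|+\|x^1-x^0\|\leqslant C\sigma_0$.

We claim that $t_k>0$ and $E_{k-1}\leqslant3\varepsilon t_k^2$ for all $k\geqslant1$, with $2$ in place of $3$ for odd $k$. Whenever this bound holds, $\sigma_k\leqslant Ct_k$. Since $\varepsilon t_k^2\leqslant E_0$, (22) then gives $t_{k+1}/t_k=1+O(t_0)$. The same estimate at $k=0$ proves the claim for $k=1$. If the claim holds for an odd $k$, then $E_k\leqslant2\varepsilon t_k^2\leqslant3\varepsilon t_{k+1}^2$. Moreover, (21) gives $E_{k+1}\leqslant(2-\beta)\varepsilon t_k^2\leqslant2\varepsilon t_{k+2}^2$ for small $t_0$. The claim follows by induction.

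Consequently,

$$\sum_{k\geqslant1}\frac{\sigma_k^2}{t_k}\leqslant C\sum_{k\geqslant1}\frac{E_{k-1}-E_{k+1}}{\sqrt{E_{k-1}}}\leqslant C\sqrt{E_0}.$$

By (22), $Q_k$ has a positive limit. Since $t_k\to0$, we get $\vartheta_k\to+\infty$. The steps and $E_k$ tend to zero, so $\mathcal L=\Gamma$. □
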